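# The Memory Cost of Deterministic Exploration in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three best methods in the contextual bandit bake-off of Bietti, Agarwal and Langford use memory linear in the number of features $d$, and none of them plays an action with a very small positive probability. We show that no method with both properties has sublinear regret on all context sequences, even when losses are exactly linear and noiseless. For deterministic methods we find the trade-off. With $K$ actions and $M\le cd^2$ bits of memory, the optimal regret over $T\ge d^3$ rounds is $T\min\{1,\sqrt{Kd/M}\}$, up to a factor $O(\sqrt{\log d})$. Quadratic memory is therefore necessary for deterministic exploration, whereas randomized exploration needs only $O(d)$ numbers. The upper bound comes from a new algorithm that sketches the directions it has failed to explore. For i.i.d. data, we show that useful confidence bounds with failure probability $\delta$ require $\Omega(d\min\{d,\log(1/\delta)\})$ bits.

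## 1 Introduction

How much does a contextual bandit learner have to remember in order to explore without randomizing?

For linear losses there are two standard ways to explore. LinUCB is deterministic and has regret $\tilde O(d\sqrt T)$ on arbitrary contexts, but it stores a $d\times d$ matrix (Abbasi-Yadkori et al., 2011). Inverse gap weighting stores one weight vector and has regret $O(\sqrt K\,T^{3/4})$, but it gives every action a small positive probability (Abe and Long, 1999; Foster and Rakhlin, 2020).

The experiments of Bietti et al. (2021) suggest that both costs might be avoidable. Their best method is an online version of RegCB (Foster et al., 2018), whose confidence widths come from the sensitivity of a single gradient step. It keeps $O(d)$ numbers and is deterministic apart from ties. The same holds for the runner-up, Greedy, while the third method, Cover-NU, randomizes among a few policies only. Greedy has guarantees when contexts are diverse (Bastani et al., 2017). We ask whether some method of this kind, with a better update, width or loss encoding, could work on all contexts as LinUCB does.

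The closest earlier results concern particular algorithms. Kuzborskij et al. (2019) replace the matrix of LinUCB by a low-rank sketch, and their bound depends on the discarded eigenvalues. Wen et al. (2024) observe that such methods can have linear regret, and let the sketch grow when needed. Janz et al. (2026) give a lower bound on the ensemble size in linear ensemble sampling. Approximating a covariance matrix is known to take much memory (Ghashami et al., 2016). This does not settle our question, since a learner need not approximate any matrix, and low regret does not always require valid confidence sets (Ben Yahmed et al., 2026).

Our first finding is that the obstacle is independent of the algorithm. Every deterministic learner with $M\le cd^2$ bits has regret $\Omega(T\min\{1,\sqrt{Kd/M}\})$ at every horizon $T\ge d$ (Theorem 4). Our second finding is that this rate is attainable. The deterministic algorithm SketchCB stores $O(dk)$ numbers and has regret $O(T\sqrt{K/k}+T^{3/4}\sqrt{K\log T})$, with no condition on the spectrum of the contexts (Theorem 2). Third, regret remains linear for randomized learners whose nonzero probabilities are bounded below (Theorem 6). This covers all three leading methods of the bake-off, including their random tie-breaking.

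Superlinear memory bounds are known for linear regression (Sharan et al., 2019) and convex optimization (Marsden et al., 2022; Blanchard et al., 2023). In those problems gradient descent still converges with linear memory, and extra memory buys speed. Here the average regret does not tend to zero at all. Deterministic learners have also been studied for expert advice with bounded memory (Woodruff et al., 2023), and with unbounded memory for apple tasting (Helmbold et al., 2000; Chase and Mehalel, 2024). Our hard instances borrow the uninformative safe action of the latter problem.

### 1.1 Organization of the paper

- Section 2 defines the learning problem and the memory model.
- Section 3 describes SketchCB.
- Section 4 proves its regret bound and the two lower bounds.
- Section 5 draws conclusions for practice and lists open questions.
- Appendix A treats confidence bounds on i.i.d. data.

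## 2 Contextual Bandit Setup

### 2.1 Learning Setting

In round $t$ the learner sees a context $x_t=(\phi_t(1),\dots,\phi_t(K))$, consisting of $K\ge2$ vectors in the unit ball of $\mathbb R^d$. It picks an action $a_t$ and observes $\ell_t(a_t)\in[-1,1]$. Given $x_t$ and the past, $\ell_t(a)$ has mean $\theta^*\cdot\phi_t(a)$, where $\|\theta^*\|\le1$. An instance is *noiseless* if the losses equal their means. Except in Appendix A, contexts are arbitrary and may depend on past actions and losses. The regret is

$$R_T=\sum_{t=1}^T\Big(\theta^*\cdot\phi_t(a_t)-\min_a\theta^*\cdot\phi_t(a)\Big).$$

We write $u_+=\max\{u,0\}$, and apply this operation to a symmetric matrix through its eigenvalues. Matrix norms are operator norms. The symbols $c,c_0,c_1,C,d_0$ denote positive absolute constants.

### 2.2 Bounded-Memory Learners

A learner with $M\ge1$ bits has a state $\sigma_t\in\{0,1\}^M$, with $\sigma_1$ fixed, and proceeds by

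$$p_t=\texttt{explore}_t(\sigma_t,x_t),\qquad a_t\sim p_t,\qquad \sigma_{t+1}=\texttt{learn}_t(\sigma_t,x_t,a_t,\ell_t(a_t)).$$

The two maps are arbitrary measurable functions and may depend on $t$ and $T$. Only the memory carried between rounds is counted.

The learner is **deterministic** if $p_t$ is always a point mass. It is **$p_{\min}$-coarse** if every $p_t(a)$ is either zero or at least $p_{\min}$.

With two actions, the online versions of Greedy, RegCB-opt and RegCB-elim are $\frac12$-coarse and store $O(d)$ machine words. Cover-NU with $N$ policies is $\frac1{2N}$-coarse and stores $O(Nd)$ words. Step sizes, loss estimators and loss encodings are all part of the two maps.

## 3 Algorithm

A sketched LinUCB records the directions it has explored, so a direction that drops out of the sketch looks uncertain again. SketchCB records the directions in which exploration is overdue.

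Its reference is the inverse gap distribution $q$ of Abe and Long (1999), from which it never samples. A matrix $B$ tracks where the played features fall short of those that $q$ would have supplied. A scalar $y$ tracks how far the predicted cost of exploration exceeds that of $q$. The exploration bonus increases with $B$ and decreases with $y$.

The action rule is an online use of matrix pessimistic estimators (Wigderson and Xiao, 2008). The rank of $B$ is controlled by the shrinking step of Frequent Directions (Ghashami et al., 2016).

---

**Algorithm 1: SketchCB**

**Inputs:** horizon $T\ge2$, rank $1\le k\le\min\{d,T\}$, parameter $\gamma>0$.

**Global state:** $\theta=0\in\mathbb R^d$, $\;B=0\in\mathbb R^{d\times d}$, $\;y=0$.

`explore`$(x_t)$: play the first action minimizing

$$\theta\cdot\phi_t(a)-2e^{-y}\,\phi_t(a)^\top e^{B}\phi_t(a).$$

`learn`$(x_t,a_t,\ell_t(a_t))$:

1. Let $\hat a$ minimize $\theta\cdot\phi_t(a)$, and put $g_t(a)=\theta\cdot(\phi_t(a)-\phi_t(\hat a))\in[0,2]$.
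2. Put $q_t(a)=1/(K+\gamma g_t(a))$ for $a\ne\hat a$, and give the remaining mass to $\hat a$.
3. Put $\Sigma_t=\sum_aq_t(a)\phi_t(a)\phi_t(a)^\top$, $\;P_t=\phi_t(a_t)\phi_t(a_t)^\top$, and $\bar g_t=\sum_aq_t(a)g_t(a)$.
4. Put $X_t=\Sigma_t/10-P_t/4$ and $\xi_t=g_t(a_t)/20-\bar g_t/8$.
5. Let $\lambda_t$ be the positive part of the $(k+1)$-th largest eigenvalue of $B+X_t$, or $0$ if $k=d$.
6. Set $B:=(B+X_t-\lambda_tI)_+$ and $y:=(y+\xi_t)_+$.
7. Set $\theta$ to the projection onto the unit ball of $\theta-T^{-1/2}\big(\theta\cdot\phi_t(a_t)-\ell_t(a_t)\big)\phi_t(a_t)$.
8. Round the state.

---

**Rounding.** After step 6, $B$ is positive semidefinite with rank at most $k$, so we store it as $FF^\top$ with $F\in\mathbb R^{d\times k}$. Step 8 rounds $y$ and the entries of $F$ and $\theta$ toward zero, to multiples of $(10dT)^{-3}$.

The proof of Lemma 1 shows inductively that $\|B\|$ and $y$ are at most $\log(6T)$, both before and after rounding. Rounding therefore moves $\theta$ and $y$ by at most $1/T$, and $B$ by at most $1/(kT)$. The state occupies $O(dk\log(dT))$ bits.

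## 4 Theoretical Analysis

### 4.1 Regret of SketchCB

Let $(\theta_t,B_t,y_t)$ be the state at the start of round $t$, and let $\Lambda=\log(6T)$. We first show that $B$ and $y$ stay small, and that shrinking discards little.

**Lemma 1 (Bounded state).** *For all $t\le T+1$ we have $\|B_t\|\le\Lambda$ and $y_t\le\Lambda$. Moreover, $\sum_t\lambda_t\le T/k$.*

**Proof.** Let $0\preceq U,V\preceq I$ and $X=U/10-V/4$. Then $e^X\preceq I+X+X^2$, and $X^2\preceq2(U/10)^2+2(V/4)^2\preceq U/50+V/8$. Hence

$$e^{U/10-V/4}\preceq I+(U-V)/8.$$

Apply this to $(\Sigma_t,P_t)$ and to the scalars $(g_t(a_t)/2,\bar g_t/2)$. With the Golden–Thompson inequality $\operatorname{tr}e^{B+X}\le\operatorname{tr}(e^Be^X)$, we get

$$\operatorname{tr}e^{B_t+X_t}+e^{y_t+\xi_t}\le\operatorname{tr}e^{B_t}+e^{y_t}+\frac{e^{y_t}}{16}\Big(s(a_t)-\sum_aq_t(a)s(a)\Big),$$

where $s(a)=g_t(a)-2e^{-y_t}\phi_t(a)^\top e^{B_t}\phi_t(a)$. The last term is nonpositive because $a_t$ minimizes $s$.

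Consider $\Psi_t=\operatorname{tr}(e^{B_t}-I)+k+e^{y_t}$. The matrix $B_t+X_t$ has at most one negative eigenvalue, which is at least $-1/4$, and $y_t+\xi_t\ge-1/4$. Taking positive parts thus adds at most $1/2$ to the potential, and shrinking by $\lambda_t$ does not increase it.

For $B\succeq0$ of rank at most $k$, the quantity $\operatorname{tr}(e^B-I)+k$ is the sum of the exponentials of the top $k$ eigenvalues. So rounding multiplies the potential by at most $e^{1/T}$. It follows that $\Psi_t\le e(k+1+T/2)\le6T$, which gives the first claim.

Since $B_t+X_t\preceq B_t+\Sigma_t/10$, we have $\operatorname{tr}(B_t+X_t)_+\le\operatorname{tr}B_t+1/10$. Shrinking lowers this trace by at least $k\lambda_t$, and rounding raises it by at most $1/T$. Summing gives $k\sum_t\lambda_t\le T/10+1\le T$. ∎

The next result uses this lemma to transfer accuracy on the played actions to accuracy under $q_t$.

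**Theorem 2.** *With $\gamma=\sqrt{K/(k^{-1}+T^{-1/2}\log T)}$, SketchCB satisfies*

$$\mathbb E R_T=O\Big(T\sqrt{K/k}+T^{3/4}\sqrt{K\log T}\Big).$$

*If $k=d$, the term $k^{-1}$ can be omitted from $\gamma$, and the first term of the bound then disappears.*

**Proof.** Let $u_t=\theta_t-\theta^*$, so that $\|u_t\|\le2$. Steps 7 and 8 give $\|u_{t+1}-u_t\|\le3/\sqrt T$ and

$$\|u_{t+1}\|^2\le\|u_t\|^2-\frac2{\sqrt T}\big(\theta_t\cdot\phi_t(a_t)-\ell_t(a_t)\big)\,u_t\cdot\phi_t(a_t)+\frac8T.$$

Taking expectations and summing yields

$$\mathbb E\sum_tu_t^\top P_tu_t\le5\sqrt T.\tag{1}$$

Steps 6 and 8 give $X_t\preceq B_{t+1}-B_t+(\lambda_t+1/T)I$. By summation by parts and Lemma 1,

$$\sum_tu_t^\top(B_{t+1}-B_t)u_t\le4\Lambda+4\Lambda\sum_{t<T}\|u_{t+1}-u_t\|\le16\Lambda\sqrt T.$$

Hence $\sum_tu_t^\top X_tu_t\le16\Lambda\sqrt T+4\sum_t\lambda_t+4$. Combined with (1), this shows that

$$\mathbb E\sum_tu_t^\top\Sigma_tu_t=O\big(T/k+\sqrt T\log T\big),\tag{2}$$

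where $T/k$ is absent if $k=d$.

Similarly, $\xi_t\le y_{t+1}-y_t+1/T$. Since $\bar g_t\le K/\gamma$, summing gives

$$\sum_tg_t(a_t)\le\frac{5KT}{2\gamma}+20(\Lambda+1).\tag{3}$$

We finish with the usual inverse gap calculation (Foster and Rakhlin, 2020). If $a^*$ is optimal in round $t$, the regret of that round is

$$g_t(a_t)-g_t(a^*)-u_t\cdot\phi_t(a_t)+u_t\cdot\phi_t(a^*).$$

Every action satisfies $1/q_t(a)\le K+\gamma g_t(a)$. The AM–GM inequality therefore gives

$$u_t\cdot\phi_t(a^*)\le\frac K\gamma+g_t(a^*)+\frac\gamma4u_t^\top\Sigma_tu_t,\qquad -u_t\cdot\phi_t(a_t)\le\frac1\gamma+\frac\gamma4u_t^\top P_tu_t.$$

By (1)–(3), $\mathbb ER_T=O\big(KT/\gamma+\gamma(T/k+\sqrt T\log T)+\log T\big)$. Substituting $\gamma$ completes the proof. ∎

### 4.2 Hard Instances

Both lower bounds rest on the following dichotomy. If the learner explores on almost every context, we can make it explore useless ones from a fixed list, because it cannot remember the list. Otherwise, a large set of context sequences passes unexplored and leaves the learner in one and the same state. We then pick from this set a sequence on which exploring would have paid off, and the state retains no trace of the choice.

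**Definitions.** Let $r=d-1$ and $\kappa=\min\{K-1,\lfloor r/4\rfloor\}$. We write $\mu$ for the standard Gaussian measure in any dimension. Let $\mathcal Z$ be the set of tuples $Z=(z_1,\dots,z_\kappa)$ of vectors in $\mathbb R^r$ with norms at most $2\sqrt r$. By Markov's inequality, $\mu(\mathcal Z)\ge(3/4)^\kappa$.

A tuple $Z\in\mathcal Z$ defines a context with $\kappa$ *risky* actions, whose features are

$$\phi(a)=\frac1{\sqrt2}\Big(1,\frac{z_a}{2\sqrt r}\Big).$$

The remaining actions are *safe* and have feature zero. For $\Delta\in(0,1]$ and a unit vector $v\in\mathbb R^r$, we take $\theta^*=(\Delta,v)/\sqrt2$ and noiseless losses. Safe actions have loss zero, and risky action $a$ has loss

$$\frac\Delta2+\frac{v\cdot z_a}{4\sqrt r}.\tag{4}$$

The following lemma says that any set of sequences that is not too small contains a profitable sequence for a constant fraction of the directions $v$.

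**Lemma 3 (Profitable directions).** *There is $c_0>0$ such that the following holds for $d\ge d_0$. Let $E\subseteq\mathbb R^r$ be a subspace of dimension at least $r/2$. Let $J\subseteq\{1,\dots,n\}$ have size $h$, a power of two. Let $A$ be a set of sequences $(Z_1,\dots,Z_n)$ with $\mu(A)>e^{-c_0r\kappa h}$. Then for at least a quarter of the unit vectors $v\in E$, some sequence in $A$ and some $a$ satisfy*

$$\sum_{i\in J}(-v\cdot z_{i,a})_+>\sqrt{hr}/12.\tag{5}$$

**Proof.** Let $V$ be the closed set of unit vectors $v\in E$ such that $\sum_{i\in J}|v\cdot z_{i,a}|\le\sqrt{hr}/6$ for all sequences in $A$ and all $a$. If $v\notin V$, then (5) holds for $v$ or for $-v$. It thus suffices to show that $V$ has uniform measure less than $1/2$. Suppose otherwise, and define

$$G=\{w\in E:\ v\cdot w\le\sqrt r/6\ \text{ for all }v\in V\}.$$

Let $m=\dim E$, and let $w$ be standard Gaussian in $E$. By concentration on the sphere (Matoušek, 2002, Section 14.1), $w/\|w\|$ lies within distance one of $V$ except with probability $2e^{-m/4}$. Also, $\|w\|\ge\sqrt m/2$ except with probability $e^{-m/8}$. When both events hold, some $v\in V$ has $v\cdot w\ge\sqrt m/4>\sqrt r/6$. Hence $\mu(G)\le e^{-c_0r}$ for a suitable $c_0$.

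Let $H$ be an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$ and columns indexed by $J$. Let $\Pi_E$ be the projection onto $E$. For a Gaussian sequence, the $h\kappa$ vectors

$$w_{j,a}=\sum_{i\in J}H_{ji}\,\Pi_Ez_{i,a}$$

are independent standard Gaussians in $E$. For a sequence in $A$, they all lie in $G$ by the definition of $V$. Thus $\mu(A)\le e^{-c_0r\kappa h}$, a contradiction. ∎

**Parameters.** Assume $M\le c_0r^2/32$, and take $d_0$ large enough that $c_0r\ge8\log3$. Let $n$ be the least power of two that is at least $\max\{2,\,8M/(c_0r\kappa)\}$, and put

$$h=n/2,\qquad\rho=e^{-c_0r\kappa/4},\qquad\Delta=\frac1{48\sqrt h}.$$

These choices give

$$n\kappa\le r/2,\qquad 2^M3^{\kappa n}\rho^n\le1,\qquad n^{-1/2}\ge c\min\{1,\sqrt{Kd/M}\}.\tag{6}$$

For the last inequality, either $\kappa=K-1\ge K/2$, or $\kappa\ge r/8$ and then $n\le4$. The threshold in Lemma 3 equals $\rho^{2n}$.

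If (5) holds and the learner plays safe in the rounds of $J$, then by (4) its regret in those rounds is at least

$$\frac{\sqrt h}{48}-\frac{h\Delta}2=\frac{h\Delta}2.\tag{7}$$

In both proofs below, time is divided into $\lfloor T/n\rfloor$ blocks of $n$ rounds. Leftover rounds are filled arbitrarily, since every round has nonnegative regret.

### 4.3 Deterministic Learners

**Theorem 4.** *Let $d\ge d_0$, $T\ge d$ and $M\le cd^2$. For every deterministic learner with $M$ bits, there is a noiseless instance with a fixed sequence of contexts on which*

$$R_T\ge c\,T\min\{1,\sqrt{Kd/M}\}.$$

**Proof.** Let $S_{t,\sigma}\subseteq\mathcal Z$ be the set of contexts on which the learner plays safe at time $t$ in state $\sigma$. Call the pair $(t,\sigma)$ *open* if $\mu(S_{t,\sigma})\ge\rho$, and *closed* otherwise.

*Decoys.* Draw contexts $W_1,\dots,W_n$ independently from $\mu$ conditioned on $\mathcal Z$. Call a block *good* if, for each closed pair $(t,\sigma)$ with $t$ in the block, some decoy $W_j$ lies outside $S_{t,\sigma}$. By a union bound and (6), a block fails to be good with probability at most

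$$n2^M\big(\rho(4/3)^\kappa\big)^n\le n(4/9)^{n}\le1/2.$$

Fix decoys for which at least half the blocks are good. Let $E$ be the orthogonal complement of their $n\kappa$ vectors, so that $\dim E\ge r/2$. For every unit $v\in E$, every risky action of a decoy has loss $\Delta/2$.

*One block.* Given a starting state and a sequence of proposals $(Z_1,\dots,Z_n)$, run the $i$-th round of the block as follows.

- At a closed pair, show the first decoy on which the learner plays a risky action, or $W_1$ if there is none.
- At an open pair, show $Z_i$ if $Z_i\in S_{t,\sigma}$. Otherwise, discard the whole sequence.

In a retained run, the learner plays risky actions only on decoys. The run is therefore the same for all unit $v\in E$.

A Gaussian sequence is retained with probability at least $\rho^n$. Classify the retained sequences by their final state and their set of open rounds. By (6), some class $A$ has

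$$\mu(A)\ge\rho^n2^{-M-n}>\rho^{2n}.$$

Fix this class, and start the next block from its final state. Proceeding from $\sigma_1$, we obtain a class $A$ for every block, without reference to $v$. We may choose any one member of each class and concatenate the resulting runs.

*Choice of $v$.* Consider a good block. If its class has fewer than $h$ open rounds, the closed rounds contribute regret at least $h\Delta/2$, whatever $v\in E$ is. Otherwise, apply Lemma 3 with $J$ consisting of $h$ open rounds. By (7), for at least a quarter of the unit vectors $v\in E$, some member of $A$ gives regret at least $h\Delta/2$.

By averaging, a single $v$ achieves this regret in at least a quarter of the good blocks. Fix this $v$ and choose the members accordingly. Then

$$R_T\ge\frac18\Big\lfloor\frac Tn\Big\rfloor\frac{h\Delta}2=\Omega(T/\sqrt n),$$

and (6) gives the result. ∎

Together, Theorems 2 and 4 determine the trade-off.

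**Corollary 5.** *Let $R^*$ be the minimax expected regret of deterministic learners with $M$ bits. For $d\ge d_0$, $M\le cd^2$ and $T\ge d^3$,*

$$c\,T\min\Big\{1,\sqrt{\frac{Kd}M}\Big\}\ \le\ R^*\ \le\ C\,T\min\Big\{1,\sqrt{\frac{Kd\log d}M}\Big\}.$$

**Proof.** Only the upper bound remains. Take $k=\lfloor M/(C'd\log d)\rfloor\le d$ for a large constant $C'$. The bound $R_T\le2T$ always holds, and it suffices when $k<2$. Otherwise, run SketchCB with horizon $k^3$, restarting every $k^3$ rounds. This uses $O(dk\log d)$ bits, which is at most $M$ for large $C'$. There are at most $2T/k^3$ runs, and by Theorem 2 each has expected regret $O(k^3\sqrt{K/k})$. ∎

### 4.4 Coarsely Randomized Learners

Random actions could disturb the plan for a block in the proof above. We avoid this by applying the dichotomy to whole blocks, at the cost of a worse exponent.

**Theorem 6.** *Let $K=2$, $d\ge d_0$, $T\ge d$ and $M\le cd^2$. For every $p_{\min}$-coarse learner with $M$ bits, there is a noiseless instance, with contexts depending only on past actions, on which*

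$$\mathbb ER_T\ge c\,p_{\min}T\min\{1,(d/M)^{3/2}\}.$$

**Proof.** Here $\kappa=1$. For a block $b$ and a starting state $\sigma$, let $S_{b,\sigma}\subseteq\mathcal Z^n$ consist of the sequences on which the risky action has probability zero in all $n$ rounds. Call $(b,\sigma)$ open if $\mu(S_{b,\sigma})\ge\rho^n$, and closed otherwise.

Draw decoys as before. Call $b$ good if $(W_1,\dots,W_n)\notin S_{b,\sigma}$ for all closed $(b,\sigma)$. By (6), this fails with probability at most $2^M(4\rho/3)^n\le1/2$. Fix decoys making at least half the blocks good, and draw $v$ uniformly from the unit sphere of their orthogonal complement $E$.

The environment can compute the learner's state from past actions. It acts as follows at the start of each block.

- At a closed pair, it shows the decoy sequence. In a good block there is a first round in which the risky action has positive probability. The expected regret is then at least $p_{\min}\Delta/2$.
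- At an open pair, some $A\subseteq S_{b,\sigma}$ with $\mu(A)\ge\rho^n2^{-M}>\rho^{2n}$ leads to a single final state. Fix such a set independently of $v$. The environment shows a member of $A$ satisfying (5) for $J=\{1,\dots,h\}$ if there is one, and any member otherwise.

The states at block boundaries are independent of $v$. By Lemma 3 and (7), each good block has expected regret at least $\min\{p_{\min}\Delta/2,\,h\Delta/8\}\ge p_{\min}\Delta/8$. The total is $\Omega(p_{\min}T/n^{3/2})$, and some fixed $v$ attains it. ∎

Our two-action instances also fit the bake-off's default parameterization, with one weight vector per action. The context is the risky feature vector, and the two weight vectors are $0$ and $\theta^*$. For a fixed word size and large $d$, Theorem 6 thus gives Greedy, both online RegCB variants, and Cover-NU with fixed $N$ an average regret bounded below independently of $d$ and $T$.

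## 5 Discussion and Takeaways

We have shown that sublinear regret on arbitrary linear contexts requires either quadratic memory or arbitrarily small positive action probabilities. For deterministic learners with two actions, the best average regret decreases like $\sqrt{d/M}$, up to logarithms, until it reaches order $d^{-1/2}$. It tends to zero with $T$ once a full matrix fits in memory.

**Guidelines for practitioners.**

- No choice of step size, diagonal preconditioner, width or loss encoding gives online Greedy or RegCB the worst-case guarantee of LinUCB.
- When memory is scarce and contexts may shift, small exploration probabilities provide protection that a bonus cannot.
- When actions must be deterministic, a sketch of missing exploration makes nearly optimal use of memory in the worst case.

**Open questions for theoreticians.** We do not know the right dependence on $M$ and $p_{\min}$ in Theorem 6, nor whether the factor $\sqrt{\log d}$ in Corollary 5 is needed. Bag is not covered by Theorem 6, because its bootstrap weights are random and hidden from the environment.

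**Limitations of the study.** The contexts in Theorems 4 and 6 are tailored to the learner, so these results do not conflict with good performance on shuffled datasets. They leave aside i.i.d. contexts, from which a deterministic learner could extract random bits. Our i.i.d. lower bound in Appendix A applies only to methods with valid confidence bounds. We have not optimized constants or evaluated SketchCB empirically.

## Appendix A. Confidence Bounds on I.I.D. Data

Here the pairs $(x_t,\ell_t)$ are i.i.d., and the learner may consult a private random seed at no cost in memory. We first prove a lower bound for methods with valid confidence bounds. We then give an algorithm showing that its dependence on the failure probability is of the right order.

### A.1 Lower Bound

Consider two actions, a safe one with feature zero and a risky one with feature $\phi_t$. A learner is *confidence-based* if it computes a number $l_t$ from $t$, its state, its seed and $x_t$, and plays the risky action with conditional probability at least $1/2$ whenever $l_t<0$. Both RegCB rules have this form if the zero feature receives the interval $\{0\}$.

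The learner is *$\delta$-valid* if, on every i.i.d. linear instance, $l_t\le\theta^*\cdot\phi_t$ holds for all $t\le T$ with probability at least $1-\delta$.

**Theorem 7.** *Let $d\ge d_0$, $T\ge2$, $\delta\le c$ and $M\le c\,d\min\{d,\log(1/\delta)\}$. Every $\delta$-valid confidence-based learner with $M$ bits has $\mathbb ER_T\ge T/64$ on some noiseless i.i.d. instance.*

**Proof.** Let $r=d-1$ and $n=\lfloor r/2\rfloor$. Identify a unit vector $z\in\mathbb R^r$ with the risky feature $(1,z)/\sqrt2$. Draw independent uniform unit vectors $W=(w_1,\dots,w_n)$, and let $E$ be their orthogonal complement.

In the instance $\mathcal D_W$, the context is uniform on $W$ and $\theta^*=(1/4,0)/\sqrt2$, so the risky action costs $1/8$. Let $S_t$ be the set of $z$ for which the learner, in its current state, would report $l_t\ge0$. Let $\nu(S_t)$ be its uniform measure.

Suppose that $\|\Pi_Ez\|\ge1/2$, which holds for all but a fraction $e^{-c_1d}$ of unit vectors. Modify $\mathcal D_W$ by giving $z$ probability $1/T$ and setting

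$$\theta^*=\frac1{\sqrt2}\Big(\frac14,\,-\frac{\Pi_Ez}{\|\Pi_Ez\|}\Big).$$

The losses on $W$ are unchanged, and the loss on $z$ is negative. The first appearance of $z$ is at time $t$ with probability at least $1/(eT)$. Given this event, the state and seed at time $t$ have the same law as under $\mathcal D_W$. Validity therefore implies $\sum_t\mathbb P_{\mathcal D_W}(z\in S_t)\le e\delta T$. Averaging over $z$ gives, under $\mathcal D_W$,

$$\frac1T\sum_t\mathbb E\,\nu(S_t)\le\varepsilon^2,\qquad\text{where }\varepsilon^2:=e\delta+e^{-c_1d}.$$

For suitable $c$ and $d_0$, we have $\varepsilon\le2^{-8}$ and $2^M\le\varepsilon^{-n/4}$.

Fix $t$ and the seed. There are at most $2^M$ possible sets $S_t$, and this family does not depend on $W$. The probability that some member of measure at most $\varepsilon$ contains at least half of the $w_i$ is at most $2^{M+n}\varepsilon^{n/2}\le1/4$.

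By Markov's inequality, at a uniformly random time we have $\nu(S_t)>\varepsilon$ with probability at most $\varepsilon$. So with probability at least $1/2$, more than half of the $w_i$ lie outside $S_t$. In that case the risky action is played with probability at least $1/4$. The expected regret, averaged over $W$, is at least $T\cdot\frac12\cdot\frac14\cdot\frac18$. ∎

### A.2 Algorithm and Analysis

Valid bounds can be obtained by running the online update on a few artificial problems, in the spirit of the online bootstrap of Fang et al. (2018). We use them in the elimination variant of RegCB.

Let $L=\lceil\log(3KT^2/\delta)\rceil$ and $m=16L$. Epoch $j\ge1$ has $n_j=2^j$ rounds, and plays uniformly from a set $A_j(x)$, where $A_1(x)$ contains all actions. On the played features $\phi_s$ of the epoch, run $m+1$ copies of the recursion

$$b_s=b_{s-1}-\tfrac14(b_{s-1}\cdot\phi_s-Y_s)\phi_s,$$

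and keep the average of $b_0,\dots,b_{n_j-1}$ for each copy.

One copy starts at zero and uses the observed losses as labels $Y_s$. Call its average $\bar\theta$. The other $m$ copies have independent standard Gaussian starting points and labels. Call their averages $\bar b^1,\dots,\bar b^m$. Define

$$w_j(\phi)=4\sqrt{\frac Lm\sum_{i=1}^m(\bar b^i\cdot\phi)^2},\qquad l^j(\phi)=\bar\theta\cdot\phi-w_j(\phi),\qquad u^j(\phi)=\bar\theta\cdot\phi+w_j(\phi).$$

The set $A_{j+1}(x)$ keeps those $a\in A_j(x)$ for which $l^j(\phi(a))\le\min_{a'\in A_j(x)}u^j(\phi(a'))$. In the setting of Section A.1, this learner is confidence-based, with $l_t$ the largest lower bound from a completed epoch, or $-1$ in the first epoch.

**Theorem 8.** *This algorithm stores $O(dL\log T)$ real numbers. With probability at least $1-\delta$, all intervals that it evaluates contain the true mean loss. Moreover, $\mathbb ER_T\le C\sqrt{KdTL}+2\delta T$.*

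**Proof.** Fix an epoch, and condition on the past and on the epoch's contexts and actions. The noises $\zeta_s=\ell_s(a_s)-\theta^*\cdot\phi_s$ are then independent and centered, each with range of length at most two. By linearity,

$$\bar\theta-\theta^*=-Q\theta^*+\sum_s\zeta_sh_s,$$

where the matrix $Q$ and the vectors $h_s$ depend only on the played features. For a fixed $\phi$, the variables $\bar b^i\cdot\phi$ are independent centered Gaussians with variance

$$\tau^2=\|Q^\top\phi\|^2+\sum_s(h_s\cdot\phi)^2.$$

By Hoeffding's inequality, $|(\bar\theta-\theta^*)\cdot\phi|\le(1+\sqrt{2L})\tau$ except with probability $2e^{-L}$. By the chi-square lower tail bound, $m^{-1}\sum_i(\bar b^i\cdot\phi)^2\ge\tau^2/2$ except with probability $e^{-L}$. When both hold, the interval at $\phi$ is valid. Later contexts are independent of the epoch, so a union bound over epochs, rounds and actions proves validity.

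To bound the widths we use Theorem 1 of Bach and Moulines (2013), applied on the span of the support of the features. For i.i.d. features in the unit ball and independent standard Gaussian labels, it gives

$$\mathbb E(\bar b\cdot\phi)^2\le4(\sqrt d+\|b_0\|)^2/n_j,$$

where $b_0$ is the starting point and $\phi$ is a fresh feature from the same distribution. Averaging over $b_0$ bounds this by $16d/n_j$. Each action in $A_j(x)$ is played with probability at least $1/K$, so

$$\mathbb E\max_{a\in A_j(x)}w_j(\phi(a))^2\le256KLd/n_j.$$

When all intervals are valid, an optimal action is never eliminated. Every action in $A_{j+1}(x)$ then has regret at most $4\max_{a\in A_j(x)}w_j(\phi(a))$. Epoch $j+1$ thus contributes $O(\sqrt{KLd\,n_j})$ on this event. Summing over epochs, and charging $2T$ on the failure event, gives the result. ∎
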